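\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}

\title{Stable Accelerated Gradient Methods of Every Order\\ with One Gradient per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's accelerated gradient method (NAG) with step size $s=h^2$ discretizes a second-order differential equation. Feng and Gao bounded its global error by $\cO(h\ln\frac1h)$ and proposed a variant, SAG, with truncation error $\cO(h^4)$ and a longer stability interval. For every $p$ we construct a family of explicit linear methods that use one gradient per step and have truncation error $\cO(h^{p+2})$ and global error $\cO(h^p)$. The higher order costs no stability. One member of the family is uniformly stable on the interval $[0,4]$, which is the longest possible. Another attains the optimal worst-case rate on all smooth convex functions, with a constant arbitrarily close to the best possible one. We also disprove the $\cO(n^{-2})$ rate predicted for SAG: however small the step size, SAG diverges exponentially on some smooth strongly convex function on a Hilbert space.
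\end{abstract}

\section{Introduction}
First-order methods are the standard tool for large instances of the problem $\min_{x\in\mathbb R^d}F(x)$, where $\nabla F$ is $L$-Lipschitz. When $F$ is convex we assume that it has a minimizer $x^*$, and write $F^*=F(x^*)$ and $R=\|x_0-x^*\|$. Nesterov's accelerated gradient method (NAG) \citep{nes} can be written as
\begin{equation}\label{nag}
y_n=x_n-s\nabla F(x_n),\qquad x_{n+1}=y_n+\frac{n-2}{n+1}(y_n-y_{n-1}).
\end{equation}
For convex $F$ and $s\le1/L$ it satisfies $F(y_n)-F^*=\cO(R^2/(sn^2))$. Su, Boyd and Cand\`es \citep{su} showed that, with $s=h^2$ and $t=nh$, its limit as $h\to0$ is the solution of
\begin{equation}\label{ode}
\ddot x+\frac3t\dot x+\nabla F(x)=0,\qquad x(0)=x_0,\quad\dot x(0)=0,
\end{equation}
and that $F(x(t))-F^*\le2R^2/t^2$.

Feng and Gao \citep{fg} studied NAG as an integrator of \eqref{ode}. They proved that its truncation error is $\cO(h^3)$ and its global error is $\cO(h\ln\frac1h)$. They then designed the three-step \emph{stabilized accelerated gradient} method (SAG), whose truncation error is $\cO(h^4)$. After freezing the coefficients at $n=\infty$, they found that SAG is stable at curvature $\lambda$ for $s\lambda\in[0,4]$, against $[0,\frac43]$ for NAG. They suggested studying still higher orders, and predicted an $\cO(n^{-2})$ rate for SAG, leaving a direct proof open.

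Other work points to a conflict between accuracy and acceleration. Zhang et al.\ \citep{zhang} obtained the rate $\cO(n^{-2p/(p+1)})$ from Runge--Kutta methods of order $p$, applied to a variant of \eqref{ode}. Their result needs bounds on higher derivatives and a step that shrinks with the horizon. Shi et al.\ \citep{shi} traced acceleration to a Hessian-driven damping term of size $h$, which is part of the leading discretization error of NAG. Sanz-Serna, Zygalakis and Dobson \citep{sz,dsz} showed that discretizations typically do not inherit the Lyapunov function of the flow at useful step sizes. For a stationary momentum family, Pasechnyuk-Vilensky and Tak\'a\v c \citep{pt} proved that acceleration on all strongly convex functions requires the gradient query to be extrapolated by asymptotically at least half a step. This again introduces an error of first order. The optimized gradient method (OGM) of Kim and Fessler \citep{kf}, which matches Drori's lower bound \citep{drori}, carries the same kind of error.

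We show that the conflict can be avoided. The damping must be removed on the slow time scale of the differential equation, but it can be kept on the scale of a few iterations. To separate the two scales we compute a correction from widely spaced iterates, namely those whose index is a fourth power. The result is Algorithm \ref{cag}, the \emph{checkpoint-corrected accelerated gradient} method (CAG). Without the term $r_n$, the iteration is exactly NAG for $\theta=1$, a variant of OGM for $\theta=\frac12$, and a leapfrog scheme for $\theta=0$. The term $r_n$ is a linear combination of $4p-1$ stored iterates, with coefficients that depend only on $n$, $p$ and $\theta$.

\begin{algorithm}[ht]
\caption{Checkpoint-corrected Accelerated Gradient (CAG)}\label{cag}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, step size $s$, order $p\ge1$, $\theta\in[0,1]$, integers $J\ge8p-4$ and $K\ge p$.
\STATE Put $m=4p-2$, $N=J^4$ and $\eta=(1-\theta)/2$.
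\STATE \textbf{Initial values:} $x_n,y_n$ for $n\le N$, and $z_N$, from \eqref{picard} and \eqref{start}.
\STATE \textbf{Iteration $n>N$.} With $j=\lfloor n^{1/4}\rfloor$, compute
\begin{align*}
x_n&=\frac{n-2}{n}\,y_{n-1}+\frac2n\,z_{n-1},\\
y_n&=x_n-\theta s\nabla F(x_n),\\
z_n&=z_{n-1}-\frac{s(n-\eta)}2\nabla F(x_n)+r_n,\qquad r_n=\cR_n[P_j].
\end{align*}
\STATE Here $\cR_n$ is given by \eqref{defect}, and $P_j$ is the polynomial of degree at most $m$ with $P_j(i^4)=x_{i^4}$ for $i=j-m,\dots,j$.
\end{algorithmic}
\end{algorithm}

Table \ref{tab} compares our results with those of \citep{fg}. To our knowledge, no earlier method with one gradient per step combines arbitrary order for \eqref{ode} with either the interval $[0,4]$ or the optimal convex rate.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Truncation & Global error & Stable for $s\lambda$ in & Rate for smooth convex $F$\\
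\midrule
NAG \citep{nes,fg} & $\cO(h^3)$ & $\cO(h\ln\frac1h)$ & $[0,\frac43]$ (frozen) & $\cO(R^2/(sn^2))$, $sL\le1$\\
SAG \citep{fg} & $\cO(h^4)$ & not given & $[0,4]$ (frozen) & none (Theorem \ref{div})\\
CAG, $\theta=0$ & $\cO(h^{p+2})$ & $\cO(h^p)$ & $[0,4]$ & proved for quadratics only\\
CAG, $\theta=\frac12$ & $\cO(h^{p+2})$ & $\cO(h^p)$ & $[0,2]$ & $(2+\varepsilon)R^2/(sn^2)$, $sL\le2$\\
\bottomrule
\end{tabular}
\caption{Accuracy, stability and dimension-independent rates. The order $p$ is arbitrary.}\label{tab}
\end{table}

Several ingredients are classical. Estimating the error of a scheme from an interpolant of its iterates is the idea of defect correction, due to Zadunaisky \citep{zad} and Stetter \citep{ste}. Our starting procedure is a discretized Picard iteration, as in deferred correction \citep{dgr}. The tolerance of accelerated methods to summable perturbations is known from \citep{slb,acpr}, and our Lyapunov function for convex $F$ is adapted from Park, Park and Ryu \citep{ppr}. The new point is the spacing of the interpolation nodes. A spacing of order $n^{3/4}$ tends to zero in the time $t=nh$, which gives high order. It is also long enough to make the corrections summable whenever the iterates are bounded, which gives stability.

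Section \ref{s2} derives CAG and gives its order. Section \ref{s3} treats absolute stability. Section \ref{s4} applies CAG and SAG to smooth convex minimization. The proofs are in the appendices.

\section{Approximation of the continuous-time limit to arbitrary order}\label{s2}
We measure time in steps and put $X(\nu)=x(\nu h)$. Then \eqref{ode} becomes
\[
\cD X=-s\nabla F(X),\qquad\text{where }\cD u(\nu)=u''(\nu)+\frac3\nu u'(\nu).
\]
Equivalently, $X=x_0-s\,\cG[\nabla F\circ X]$, where
\begin{equation}\label{green}
\cG[g](\nu)=\int_0^\nu\frac\xi2\Big(1-\frac{\xi^2}{\nu^2}\Big)g(\xi)\,d\xi,\qquad
\cG[g]'(\nu)=\int_0^\nu\frac{\xi^3}{\nu^3}\,g(\xi)\,d\xi.
\end{equation}
Throughout, $\nabla F$ is $L$-Lipschitz and $g_n=\nabla F(x_n)$. Convexity is assumed only where stated.

\subsection{Derivation of the method and truncation error}
Suppose that we want the iterates to follow a curve $u$, so that $x_n=u(n)$ and $-sg_n=\cD u(n)$. The first two lines of the iteration then force $z_n=\cZ_n[u]$, and the third forces $r_n=\cR_n[u]$, where
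\begin{equation}\label{defect}
\begin{split}
\cZ_n[u]&=\frac{n+1}2\,u(n+1)-\frac{n-1}2\big(u(n)+\theta\,\cD u(n)\big),\\
\cR_n[u]&=\cZ_n[u]-\cZ_{n-1}[u]-\frac{n-\eta}2\,\cD u(n).
\end{split}
\end{equation}
The ideal correction is therefore $\cR_n[X]$. CAG replaces the unknown curve $X$ by the polynomial $P_j$.

To start the method, divide $[0,N]$ into $K$ equal pieces. Let $\Pi$ denote interpolation of degree $p$ on each piece, at equally spaced nodes that include the endpoints. Define
\begin{equation}\label{picard}
u_0\equiv x_0,\qquad u_{i+1}=x_0-s\,\cG\big[\Pi(\nabla F\circ u_i)\big]\quad(0\le i<K).
\end{equation}
The integrals are explicit, and \eqref{picard} uses at most $K(Kp+1)$ gradients. Then set
\begin{equation}\label{start}
x_n=u_K(n),\quad y_n=x_n-\theta sg_n\quad(n\le N),\qquad z_N=u_K(N)+\frac N2u_K'(N)+\cB[P_J],
\end{equation}
where $\cB[u]=\cZ_N[u]-u(N)-\frac N2u'(N)$. The integers $J$ and $K$ stay fixed as $h\to0$ or $n\to\infty$. Thus $y_n$ costs $n+\cO(1)$ gradients, and no value of the exact solution is needed.

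Eliminating $y_n$ and $z_n$ gives, for $n>N$,
\[
(n+1)x_{n+1}-(2n-1)x_n+(n-2)x_{n-1}+s\big(n-\eta+\theta(n-1)\big)g_n-s\theta(n-2)g_{n-1}-2\cR_n[P_j]=0.
\]
As in \citep{fg}, the truncation error $\tau_n$ is the residual of the exact solution, normalized so that $x_{n+1}$ has coefficient one. Let $I_j$ denote interpolation at $(j-m)^4,\dots,j^4$. Then
\[
\tau_n=\frac2{n+1}\,\cR_n[X-I_jX].
\]

\begin{theo}\label{trunc}
Let $F\in C^{4p-2}$ and $T>0$. Then $x\in C^{4p-1}[0,\infty)$, and for $N<n\le T/h$,
\[
\|\tau_n\|\le C\,T^{3p-3}\,h^{p+2}\max_{[0,16T]}\|x^{(4p-1)}\|,
\]
where $C$ depends only on $p$.
\end{theo}

\subsection{Approximation theorem}
The local errors accumulate to a global error of order $p$, with no logarithmic loss from the singularity at $t=0$.

\begin{theo}\label{approx}
Let $F\in C^{4p-2}$ and $T>0$. For every admissible choice of $\theta$, $J$ and $K$, the iterates of CAG satisfy
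\[
\max_{0\le n\le T/h}\|x_n-x(nh)\|=\cO(h^p)\qquad(h\to0).
\]
\end{theo}

Two lemmas underlie these theorems and the later ones. The first controls the correction. For $j\ge2m$ put
\[
S_j=[(j-m)^4,(j+1)^4],\qquad [u]_j=\max_{1\le k\le3}\ j^{3k}\max_{S_j}\|u^{(k)}\|.
\]

\begin{lemma}\label{interp}
There are constants $C$ and $c$, depending only on $p$, such that the following hold for $j\ge2m$.
\begin{enumerate}
\item[(a)] If $u\in C^3$, then $\|\cR_n[u]\|\le Cj^{-5}[u]_j$ for $j^4\le n<(j+1)^4$, and $\|\cB[u]\|\le CJ^{-2}[u]_J$.
\item[(b)] If $P$ is a polynomial of degree at most $m$, then $[P]_j\le C\max_{j-m\le i\le j}\|P(i^4)-v\|$ for every vector $v$.
\item[(c)] If $u\in C^{m+1}$, then $[u-I_ju]_j\le Cj^{3(m+1)}\max_{S_j}\|u^{(m+1)}\|$.
\end{enumerate}
In particular, for $P$ and $v$ as in (b) and $j=\lfloor n^{1/4}\rfloor$,
\begin{equation}\label{key}
\|\cR_n[P]\|\le c\,n^{-5/4}\max_{j-m\le i\le j}\|P(i^4)-v\|.
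\end{equation}
\end{lemma}

The factor $n^{-5/4}$ is summable, and \eqref{key} assumes no regularity of the interpolated data. The second lemma controls the starting procedure.

\begin{lemma}\label{startlem}
Let $\Delta=\max_{[0,N]}\max\{\|u_K-X\|,\|u_K'-X'\|\}$.
\begin{enumerate}
\item[(a)] If $F\in C^{4p-2}$, then $\Delta=\cO(h^p)$ as $h\to0$.
\item[(b)] If $F$ is convex and $sL\le4$, then $\Delta\le\delta_KR$. Here $\delta_K$ depends only on $p$, $J$ and $K$, and $\delta_K\to0$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

Lemma \ref{interp} and Theorem \ref{trunc} are proved in Appendix \ref{aA}, Lemma \ref{startlem} in Appendix \ref{aB}, and Theorem \ref{approx} in Appendix \ref{aC}.

\section{Absolute stability at every order}\label{s3}
\subsection{Stability on the interval $[0,4]$}
Roots of a limiting characteristic equation that lie on the unit circle do not decide whether a recurrence with variable coefficients is bounded. We therefore work with the recurrence itself.

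\begin{theo}\label{quad}
Let $\theta=0$, let $F$ be a convex quadratic, and let $0<sL\le4$. Then for all $n\ge1$,
\[
\|x_n-x^*\|\le CR,\qquad F\Big(x_n-\frac s4g_n\Big)-F^*\le\frac{CR^2}{sn^2},
\]
where $C$ depends only on $p$, $J$ and $K$. If \eqref{start} is replaced by arbitrary values $x_k=y_k$ $(k\le N)$ and $z_N$, both bounds hold with $R$ replaced by the largest distance from these values to $x^*$.
\end{theo}

By linearity, the last statement says that errors in the starting values stay bounded for all time, uniformly in $s\lambda\in[0,4]$. The proof, in Appendix \ref{aD}, uses the following lemma, which transfers an energy estimate from the uncorrected scheme to CAG.

\begin{lemma}\label{transfer}
Suppose that the numbers $V_n\ge0$ $(n\ge N)$ satisfy, for $n>N$,
\[
\|x_n-x^*\|\le\max\{\|x_{n-1}-x^*\|,V_{n-1}\},\qquad V_n\le V_{n-1}+3\|r_n\|.
\]
Then $W_n=\max\{V_n,\max_{k\le n}\|x_k-x^*\|\}$ satisfies $W_n\le e^{12c/J}W_N$ for all $n\ge N$.
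\end{lemma}

\subsection{The interval cannot be enlarged}
Apply a linear method with $n+o(n)$ gradient evaluations to $F(x)=\lambda x^2/2$ from $x_0=1$. If its coefficients do not depend on $s$ or $F$, apart from the factor $s$ in front of each gradient, then $x_n=q_n(s\lambda)$ for a polynomial $q_n$ of degree at most $n+o(n)$. This covers NAG, SAG and CAG.

\begin{prop}\label{barrier}
Let $q_n$ be real polynomials of degree at most $n+o(n)$. Suppose that $q_n(t^2/n^2)\to x(t)$ for every $t>0$, where $x$ solves \eqref{ode} for $F(x)=x^2/2$ and $x_0=1$. If $\sup_n\max_{[0,\ell]}|q_n|<\infty$, then $\ell\le4$.
\end{prop}

This is a variable-coefficient version of the classical stability barriers for explicit methods; see Jeltsch and Nevanlinna \citep{jn}. A short proof is in Appendix \ref{aD}.

\section{Application to smooth convex minimization}\label{s4}
\subsection{Optimal convergence rate of CAG}
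For $\theta\ge\frac12$, CAG inherits the rate of \eqref{ode} at a fixed step size. Only a Lipschitz gradient is required, whatever the order $p$.

\begin{theo}\label{convex}
Let $\frac12\le\theta\le1$, let $F$ be convex, and let $0<s\le1/(\theta L)$. Then $\|x_n-x^*\|\le CR$ and $F(y_n)-F^*\le CR^2/(sn^2)$ for all $n\ge1$, where $C$ depends only on $p$, $J$ and $K$. Moreover, for every $\varepsilon>0$ one can choose $J$ and $K$, depending only on $p$ and $\varepsilon$, so that
\begin{equation}\label{rate}
F(y_n)-F^*\le\frac{(2+\varepsilon)R^2}{sn^2}\qquad\text{for all }n\ge1.
\end{equation}
\end{theo}

The proof is in Appendix \ref{aE}. For $\theta=\frac12$ and $s=2/L$, the bound \eqref{rate} equals $(1+\varepsilon/2)LR^2/n^2$. Drori \citep{drori} proved that every deterministic first-order method with $n$ oracle calls has worst-case error at least $(1-o(1))LR^2/n^2$ on smooth convex functions in dimension $d\ge n+1$. So an integrator of any prescribed order can be asymptotically within a factor $1+\varepsilon/2$ of the best first-order method. The same lower bound shows that \eqref{rate} cannot be achieved for every $\varepsilon$ at any value $sL>2$.

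\subsection{Divergence of SAG}
SAG \citep{fg} starts from $x_0=x_1=x_2$ and computes, for $n\ge2$,
\begin{equation}\label{sag}
\begin{split}
v_n&=\frac{2n-3}nx_n-\frac{n-3}nx_{n-1},\\
x_{n+1}&=\frac{10n^2+9n+6}{4n^2+8n}x_n-\frac{4n^2+3}{2n^2+4n}x_{n-1}+\frac{2n-1}{4n+8}x_{n-2}-\frac{n}{2n+4}\,s\nabla F(v_n).
\end{split}
\end{equation}
It gains one order from consecutive iterates, and in doing so removes the Hessian-driven damping on every time scale. No analogue of Theorem \ref{convex} holds for it.

\begin{theo}\label{div}
Let $0<a<b$ and $0<s<4/a$. There are a $C^\infty$ function $F$ on $\ell^2$ with $aI\preceq\nabla^2F\preceq bI$ and minimizer $0$, a unit vector $x_0$, and constants $c_0>0$ and $q>1$, such that the iterates \eqref{sag} satisfy $\|x_n\|\ge c_0q^n$ for all $n\ge3$. For each $n$, the same iterates $x_0,\dots,x_n$ are produced by a function on $\mathbb R^n$ with the same minimizer and Hessian bounds.
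\end{theo}

Hence SAG has no dimension-independent convergence rate, even for tiny steps and condition numbers close to one. Counterexamples for stationary momentum methods appear in \citep{lrp,gtd,pt}, and Ma and Zhang \citep{mz} exclude the $\cO(n^{-2})$ rate for the heavy-ball method with predetermined schedules. These results concern recurrences other than \eqref{sag}. The proof of Theorem \ref{div} is in Appendix \ref{aF}.

\section{Discussion}
Accelerated methods with one gradient per step can approximate \eqref{ode} to any order. They can do so with the longest possible stability interval, or with an almost optimal worst-case constant on smooth convex functions.

These two properties are proved for different values of $\theta$. We do not know whether a linear method that converges to \eqref{ode} can have an $\cO(n^{-2})$ rate on all smooth convex functions, with a larger constant, when $2<sL\le4$. Theorem \ref{approx} assumes more smoothness than a classical method of order $p$ needs, and its constant grows with $T$. The starting cost does not depend on $n$, $s$, $d$ or $F$. It is $\cO(p^3)$ gradients for $K=p$, which suffices for every statement except \eqref{rate}. For \eqref{rate} with small $\varepsilon$, our proof requires a very large $K$. We have not optimized the constants or run experiments, so the practical value of the correction remains to be tested.

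\appendix

\section{Proofs of Lemma \ref{interp} and Theorem \ref{trunc}}\label{aA}
\begin{proof}[Proof of Lemma \ref{interp}]
(a) The interval $[n-1,n+1]$ lies in $S_j$. Let $M_k$ be the maximum of $\|u^{(k)}\|$ on it, so that $M_k\le j^{-3k}[u]_j$ for $k=1,2,3$. By \eqref{defect},
\begin{align*}
2\cR_n[u]={}&(n+1)u(n+1)-(2n-1)u(n)+(n-2)u(n-1)\\
&-(n-\eta+\theta)\cD u(n)-\theta(n-2)\big(\cD u(n)-\cD u(n-1)\big).
\end{align*}
By Taylor's formula, the first line of the right side equals
\[
3u'(n)+\big(n-\tfrac12\big)u''(n)+\cO(nM_3)=n\cD u(n)-\tfrac12u''(n)+\cO(nM_3).
\]
The term $n\cD u(n)$ cancels against the second line. Since $\|\cD u(n)\|\le M_2+3M_1/n$ and $(\cD u)'=u'''+3u''/\nu-3u'/\nu^2$, we obtain
\[
\|\cR_n[u]\|\le C\big(nM_3+M_2+M_1/n\big).
\]
Now use $j^4\le n\le16j^4$. Similarly,
\[
2\cB[u]=(N+1)\big(u(N+1)-u(N)\big)-Nu'(N)-\theta(N-1)\cD u(N).
\]
With $n=N$ this gives $\|\cB[u]\|\le C(NM_2+M_1)\le2CJ^{-2}[u]_J$.

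(b) Since $j-m\ge j/2$, consecutive nodes are at least $4(j/2)^3=j^3/2$ apart. The length of $S_j$ is at most $32(m+1)j^3$. In the variable $\nu/j^3$, the Lagrange basis polynomials and their derivatives are therefore bounded on $S_j$ in terms of $m$ alone. Apply the Lagrange formula to $P-v$.

(c) Let $E$ be $u$ minus its Taylor polynomial of degree $m$ at $j^4$. For $0\le k\le3\le m+1$,
\[
\max_{S_j}\|E^{(k)}\|\le Cj^{3(m+1-k)}\max_{S_j}\|u^{(m+1)}\|.
\]
Since $u-I_ju=E-I_jE$, the claim follows from (b) with $v=0$.

Finally, \eqref{key} follows from (a), (b) and $j^{-5}\le32n^{-5/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trunc}]
By \eqref{ode} and \eqref{green},
\[
\ddot x(t)=-\nabla F(x(t))+3\int_0^1\xi^3\nabla F(x(\xi t))\,d\xi.
\]
Since $\nabla F\in C^{m-1}$, this shows that $x\in C^k[0,\infty)$ implies $x\in C^{k+2}[0,\infty)$ for $k\le m-1$. Hence $x\in C^{m+1}[0,\infty)$.

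Let $M=\max_{[0,16T]}\|x^{(m+1)}\|$. Since $h(j+1)^4\le16T$, we have $\|X^{(m+1)}\|\le Mh^{m+1}$ on $S_j$. Parts (a) and (c) of Lemma \ref{interp}, with $m=4p-2$ and $j^4\le n$, give
\[
\|\tau_n\|\le Cj^{-9}j^{3(m+1)}Mh^{m+1}=CMh^{4p-1}j^{12p-12}\le CMh^{p+2}(nh)^{3p-3}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{startlem}}\label{aB}
For $\alpha>0$ put $\|u\|_\alpha=\max_{[0,N]}e^{-\alpha\nu}\|u(\nu)\|$. The kernel of $\cG$ lies between $0$ and $\nu-\xi$, so $\|\cG[g]\|_\alpha\le\alpha^{-2}\|g\|_\alpha$. The same estimate holds on any bounded interval. For large $\alpha$ it gives existence and uniqueness of $X$ by contraction, without convexity.

For convex $F$, the energy $t^2(F(x)-F^*)+2\|x+t\dot x/2-x^*\|^2$ is nonincreasing along \eqref{ode} \citep[proof of Theorem 3]{su}. Thus
\begin{equation}\label{energy}
\frac{s\nu^2}2\big(F(X(\nu))-F^*\big)+\Big\|X(\nu)+\frac\nu2X'(\nu)-x^*\Big\|^2\le R^2.
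\end{equation}
Since $(\nu^2X)'=2\nu(X+\nu X'/2)$, the point $X(\nu)$ is an average of earlier values of $X+\nu X'/2$. Also, $\frac12\|X'\|^2+sF(X)$ is nonincreasing, and $F(x_0)-F^*\le LR^2/2$. For $sL\le4$ these facts give
\begin{equation}\label{bounds}
\|X(\nu)-x^*\|\le R,\qquad\|X'(\nu)\|\le\sqrt{sL}\,R\le2R.
\end{equation}

\begin{proof}[Proof of Lemma \ref{startlem}]
Let $\Lambda\ge1$ be the Lebesgue constant of $\Pi$, which depends only on $p$. Then $\|\Pi g\|_\alpha\le\Lambda e^{\alpha N/K}\|g\|_\alpha$. Fix $\alpha=\sqrt{8e\Lambda}$, and put
\[
\gamma=\nabla F\circ X,\qquad \beta=s\max_{[0,N]}\|\Pi\gamma-\gamma\|,\qquad \rho=\frac{sL}8e^{\alpha N/K-1}.
\]
Subtracting the equation for $X$ from \eqref{picard} gives
\[
u_{i+1}-X=-s\,\cG\big[\Pi(\nabla F\circ u_i-\gamma)+(\Pi\gamma-\gamma)\big].
\]
By \eqref{green}, it follows that
\begin{equation}\label{contr}
\begin{split}
\|u_{i+1}-X\|_\alpha&\le\rho\|u_i-X\|_\alpha+\beta,\\
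\max_{[0,N]}\|u_K'-X'\|&\le N\big(sL\Lambda e^{\alpha N}\|u_{K-1}-X\|_\alpha+\beta\big).
\end{split}
\end{equation}

(a) The function $\nabla F\circ x$ is of class $C^{4p-3}$, hence $C^p$. So $\gamma^{(p)}=\cO(h^p)$ on $[0,N]$, and $\beta=\cO(h^{p+2})$. Also $\rho=\cO(h^2)$ and $\|u_0-X\|_\alpha=\cO(1)$. Then \eqref{contr} gives $\Delta=\cO(h^{2K}+h^{p+2})$, and $K\ge p$.

(b) By \eqref{bounds}, $\|u_0-X\|_\alpha\le2NR$ and $\gamma$ is $2LR$-Lipschitz. Therefore $\beta\le8(1+\Lambda)NR/K$. Moreover $\rho\le\frac12e^{\alpha N/K-1}$. So \eqref{contr} bounds $\Delta$ by $R$ times a constant that depends only on $p$, $J$ and $K$. For $K\ge\alpha N$ we have $\rho\le\frac12$, and this constant is at most $C(p,J)(2^{-K}+K^{-1})$.
\end{proof}

\section{Proof of Theorem \ref{approx}}\label{aC}
\begin{proof}
Put $e_n=x_n-X(n)$. For $n\ge N$ put
\[
\zeta_n=z_n-\cZ_n[X],\qquad E_n=\max\Big\{\|\zeta_n\|,\max_{k\le n}\|e_k\|\Big\}.
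\]
By Lemma \ref{startlem}(a), $e_k=\cO(h^p)$ for $k\le N$. By \eqref{start},
\[
\zeta_N=(u_K-X)(N)+\frac N2(u_K-X)'(N)+\cB[P_J-I_JX]-\cB[X-I_JX].
\]
The polynomial $P_j-I_jX$ takes the values $e_{i^4}$ at the nodes. Lemmas \ref{interp} and \ref{startlem}(a) therefore show that the first three terms are $\cO(h^p)$ and the last is $\cO(h^{m+1})$. Hence $E_N=\cO(h^p)$.

For $n>N$, let $d_n=g_n-\nabla F(X(n))$, and define $d_N$ in the same way. Then $\|d_n\|\le L\|e_n\|$. Subtracting \eqref{defect} with $u=X$ from the iteration gives
\begin{align*}
e_n&=\frac{n-2}n(e_{n-1}-\theta sd_{n-1})+\frac2n\zeta_{n-1},\\
\zeta_n&=\zeta_{n-1}-\frac{s(n-\eta)}2d_n+\cR_n[P_j-I_jX]-\frac{n+1}2\tau_n.
\end{align*}
The first line yields $\max_{k\le n}\|e_k\|\le(1+sL)E_{n-1}$. The second line and \eqref{key} with $v=0$ then yield
\[
E_n\le(1+sL)\big(1+sLn+cn^{-5/4}\big)E_{n-1}+n\|\tau_n\|.
\]
For $nh\le T$ we have $\sum_{k=1}^nsL(1+k)\le2LT^2$ and $\sum_{k\ge1}k^{-5/4}\le5$. Consequently
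\[
E_n\le e^{2LT^2+5c}\Big(E_N+\frac{T^2}{h^2}\max_{N<k\le n}\|\tau_k\|\Big),
\]
which is $\cO(h^p)$ by Theorem \ref{trunc}.
\end{proof}

\section{Proofs of Lemma \ref{transfer}, Theorem \ref{quad} and Proposition \ref{barrier}}\label{aD}
\begin{proof}[Proof of Lemma \ref{transfer}]
The first hypothesis gives $\max_{k\le n}\|x_k-x^*\|\le W_{n-1}$. By \eqref{key} with $v=x^*$, we get $\|r_n\|\le cn^{-5/4}W_{n-1}$. Hence $W_n\le(1+3cn^{-5/4})W_{n-1}$. Finally, $\sum_{n>N}n^{-5/4}\le4N^{-1/4}=4/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quad}]
The functionals $\cR_n$ and $\cB$ vanish on constants, so the method commutes with translations. Its coefficients are scalars, so it decouples in an orthonormal eigenbasis of $\nabla^2F$. It suffices to treat $F(x)=\lambda x^2/2$ on $\mathbb R$, with $x^*=0$ and $\mu=s\lambda\in[0,4]$, and then to sum over the coordinates.

Put $w_n=2z_n$ and write $k=n-\frac12$. For $n>N$ the iteration reads
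\begin{equation}\label{leap}
w_{n-1}=\big(k+\tfrac12\big)x_n-\big(k-\tfrac32\big)x_{n-1},\qquad w_n=w_{n-1}-\mu kx_n+2r_n.
\end{equation}
Consider the positive semidefinite quadratic form
\[
Q_n(x,w)=w^2+\mu kxw+\mu\big(k^2+\tfrac14\big)x^2
=\Big(w+\frac{\mu k}2x\Big)^2+\mu\Big(k^2\big(1-\tfrac\mu4\big)+\tfrac14\Big)x^2.
\]
Expanding, and then using the first equation of \eqref{leap}, we find
\begin{align}
&Q_n(x_n,w_{n-1}-\mu kx_n)-Q_{n-1}(x_{n-1},w_{n-1})\notag\\
&\quad=\mu\Big[-\big(kx_n+(k-1)x_{n-1}\big)w_{n-1}+\big(k^2+\tfrac14\big)x_n^2-\big((k-1)^2+\tfrac14\big)x_{n-1}^2\Big]\notag\\
&\quad=-\frac{\mu(2k-1)}4(x_n+x_{n-1})^2\le0.\label{dissip}
\end{align}
Let $V_n=\sqrt{2Q_n(x_n,w_n)}$. The triangle inequality for the seminorm $\sqrt{Q_n}$ gives $V_n\le V_{n-1}+2\sqrt2\,|r_n|$.

We check the other hypothesis of Lemma \ref{transfer} in two cases.
\begin{itemize}
\item If $\mu\ge2$, then $Q_n(x,w)\ge x^2/2$ for all $w$. So \eqref{dissip} gives $|x_n|\le V_{n-1}$.
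\item If $\mu\le2$, then $(\mu k/2)^2\le\mu k^2(1-\mu/4)$, so $w^2\le2Q_n(x,w)$ for every $n$. Hence $|z_{n-1}|\le V_{n-1}$. Moreover, $x_n$ is a convex combination of $x_{n-1}$ and $z_{n-1}$.
\end{itemize}
Lemma \ref{transfer} now bounds every $|x_n|$ and $V_n$ by $C(p,J)\max\{|z_N|,\max_{i\le N}|x_i|\}$. For the starting values \eqref{start}, this maximum is at most $C(p,J,K)|x_0|$, by \eqref{bounds} and Lemmas \ref{interp} and \ref{startlem}(b).

Finally, for $n\ge N$,
\[
sF\Big(x_n-\frac s4g_n\Big)=\frac\mu2\Big(1-\frac\mu4\Big)^2x_n^2\le\frac{Q_n(x_n,w_n)}{2k^2}\le\frac{V_n^2}{n^2}.
\]
For $1\le n<N$ the left side is at most $2x_n^2\le2N^2x_n^2/n^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{barrier}]
The solution is $x(t)=\phi(t^2)$, where $\phi(w)=\sum_{k\ge0}(-w/4)^k/(k!\,(k+1)!)$. Let $|q_n|\le M$ on $[0,\ell]$, and let $\deg q_n\le D_n$ with $D_n/n\to1$. V.~A.~Markov's inequality for the derivatives of a polynomial gives
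\[
|q_n^{(k)}(0)|\le M\Big(\frac2\ell\Big)^k\frac{D_n^{2k}}{(2k-1)!!}\qquad(k\ge1).
\]
The $k$th Taylor coefficient of $w\mapsto q_n(w/n^2)$ therefore has modulus at most $M(4/\ell)^k(D_n/n)^{2k}/(2k)!$. So these entire functions are locally uniformly bounded. They converge to $\phi$ on $(0,\infty)$, hence locally uniformly on $\mathbb C$ by Vitali's theorem. Their coefficients then converge, which gives
\[
\frac1{4^k(k+1)}\binom{2k}k\le M\Big(\frac4\ell\Big)^k\qquad\text{for all }k.
\]
The $k$th root of the left side tends to $1$, so $\ell\le4$.
\end{proof}

\section{Proof of Theorem \ref{convex}}\label{aE}
\begin{proof}
We first estimate one step, and then the energy of the starting values. Put
\[
\sigma=\theta s\le\frac1L,\qquad a_n=\frac{s(n-\eta)}2,\qquad A_n=\frac{na_n}2,\qquad \varphi_n=F(x_n)-F^*-\frac\sigma2\|g_n\|^2.
\]
The descent lemma gives $\varphi_n\ge F(y_n)-F^*\ge0$. For $n>N$ we have
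\begin{equation}\label{weights}
0\le A_n-a_n\le A_{n-1},\qquad a_n^2\le2\sigma A_n,\qquad A_nx_n=(A_n-a_n)y_{n-1}+a_nz_{n-1}.
\end{equation}
The first relation holds because $A_{n-1}-(A_n-a_n)=s(1-\eta)/4$. The second holds because $a_n\le sn/2\le\sigma n$. The third is the definition of $x_n$.

Since $F$ is convex and $\nabla F$ is $(1/\sigma)$-Lipschitz, every $u$ satisfies
\[
F(u)\ge F(x_n)+\langle g_n,u-x_n\rangle+\frac\sigma2\|\nabla F(u)-g_n\|^2.
\]
Taking $u=x_{n-1}$ and $u=x^*$ gives
\[
\varphi_n-\varphi_{n-1}\le\langle g_n,x_n-y_{n-1}\rangle-\sigma\|g_n\|^2,\qquad
\varphi_n\le\langle g_n,x_n-x^*\rangle-\sigma\|g_n\|^2.
\]
Add these inequalities with weights $A_n-a_n$ and $a_n$. By \eqref{weights} and $\varphi_{n-1}\ge0$,
\begin{align*}
A_n\varphi_n-A_{n-1}\varphi_{n-1}&\le a_n\langle g_n,z_{n-1}-x^*\rangle-\frac{a_n^2}2\|g_n\|^2\\
&=\frac12\|z_{n-1}-x^*\|^2-\frac12\|z_n-r_n-x^*\|^2.
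\end{align*}
So $V_n=(2A_n\varphi_n+\|z_n-x^*\|^2)^{1/2}$ satisfies $V_n\le V_{n-1}+\|r_n\|$.

A gradient step of length $\sigma\le1/L$ is nonexpansive, so $\|y_{n-1}-x^*\|\le\|x_{n-1}-x^*\|$. Since $x_n$ is a convex combination of $y_{n-1}$ and $z_{n-1}$, Lemma \ref{transfer} applies. For $n\ge N$ it gives $\|x_n-x^*\|\le e^{12c/J}W_N$ and
\begin{equation}\label{late}
F(y_n)-F^*\le\frac{V_n^2}{2A_n}\le\frac N{N-1}\,e^{24c/J}\,\frac{2W_N^2}{sn^2}.
\end{equation}

It remains to bound $W_N$. Since $\|\nabla F\|^2\le2L(F-F^*)$, the function $\psi=\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz. As $sL\le2$, for $n\le N$ we get
\begin{equation}\label{early}
n\sqrt{s/2}\;\psi(x_n)\le n\sqrt{s/2}\;\psi(X(n))+N\Delta.
\end{equation}
By \eqref{bounds}, $\|x_n-x^*\|\le R+\Delta$ for $n\le N$. Lemma \ref{interp} then gives $\|\cB[P_J]\|\le C_1J^{-2}(R+\Delta)$, where $C_1$ depends only on $p$. Hence
\[
\Big\|z_N-X(N)-\frac N2X'(N)\Big\|\le\Big(1+\frac N2\Big)\Delta+C_1J^{-2}(R+\Delta).
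\]
We also have $2A_N\varphi_N\le\frac12sN^2\psi(x_N)^2$. Combining these bounds with \eqref{energy}, \eqref{early}, the triangle inequality and Lemma \ref{startlem}(b), we obtain
\[
W_N\le\Omega R,\qquad\Omega=1+3N\delta_K+C_1J^{-2}(1+\delta_K).
\]
For $1\le n\le N$, \eqref{energy} and \eqref{early} give $F(y_n)-F^*\le\psi(x_n)^2\le2\Omega^2R^2/(sn^2)$. Together with \eqref{late}, this proves
\[
F(y_n)-F^*\le\frac N{N-1}\,e^{24c/J}\,\Omega^2\,\frac{2R^2}{sn^2}\qquad\text{for all }n\ge1.
\]
The constants $c$ and $C_1$ depend only on $p$. Choosing first $J$ and then $K$ large makes the factor in front of $2R^2/(sn^2)$ at most $1+\varepsilon/2$.
\end{proof}

\section{Proof of Theorem \ref{div}}\label{aF}
\begin{proof}
We run SAG on a quadratic and add a growing force in a new direction at each step. We show that the query points stay far apart compared with the forces. The forces can then be built into the objective.

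\emph{Step 1: the forced recurrence.} Choose $\lambda\in(a,b)$ so that $\mu=s\lambda$ is transcendental and less than $4$. Write $\mu=2-2\cos\omega$ with $0<\omega<\pi$. Then $\omega/\pi$ is irrational. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Run \eqref{sag} from $x_0=e_1$, with $s\nabla F(v_n)$ replaced by $\mu v_n-\rho_ne_n$, where the numbers $\rho_n>0$ are chosen below. By linearity,
\[
v_n=b_ne_1+\sum_{k=2}^{n-1}\Gamma(n,k)\rho_ke_k\qquad(n\ge2),
\]
and the scalars $b_n$ and $\Gamma(n,k)$ do not depend on the $\rho_k$. Put $v_1=0$, $b_1=0$, and $\Gamma(n,k)=0$ for $n\le k$. By induction, for $n\ge2$ the number $b_n$ is a polynomial in $\mu$ with rational coefficients and degree exactly $n-2$. Hence $b_1,b_2,\dots$ are distinct.

As $n\to\infty$, the coefficients of the forced recurrence tend to those of
\[
2x_{n+1}-5x_n+4x_{n-1}-x_{n-2}=-\mu v_n+\rho_ne_n,\qquad v_n=2x_n-x_{n-1}.
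\]
In this limit the left side equals $v_{n+1}-2v_n+v_{n-1}$. For a fixed integer $i$, the response $\Gamma(k+i,k)$ involves a fixed number of steps. Therefore
\begin{equation}\label{resp}
\lim_{k\to\infty}\Gamma(k+i,k)=U(i),\qquad
U(i)=\begin{cases}\sin(i\omega)/\sin\omega,&i\ge0,\\0,&i<0.\end{cases}
\end{equation}

\emph{Step 2: separation.} Let $\kappa>0$ be given. We claim that some integer $D$ satisfies
\[
\sum_{i=1}^D\big(U(i)-U(i-l)\big)^2\ge16\kappa^2\qquad\text{for all }l\ge1.
\]
Choose $D_1$ with $\sum_{i=1}^{D_1}U(i)^2\ge16\kappa^2$. Any $D\ge D_1$ then works for all $l\ge D_1$. For each of the finitely many $l<D_1$, and for $i\ge l$,
\[
U(i)-U(i-l)=\frac{2\sin(l\omega/2)}{\sin\omega}\cos\big((i-l/2)\omega\big).
\]
This does not tend to zero as $i\to\infty$, because $\omega/\pi$ is irrational. The claim follows by enlarging $D$.

Only the offsets $1,\dots,D$ in \eqref{resp} matter in the next sum. So there is $n_1\ge D+2$ such that
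\[
\sum_{k=n-D}^{n-1}\big(\Gamma(n,k)-\Gamma(n',k)\big)^2\ge4\kappa^2\qquad(n\ge n_1,\ 1\le n'<n).
\]
Take $\rho_k=\delta\,2^{k/D}$. Then $\rho_k\ge\rho_n/2$ for $k\ge n-D$, and so
\begin{equation}\label{sep}
\|v_n-v_{n'}\|\ge\kappa\rho_n\qquad(1\le n'<n)
\end{equation}
for $n\ge n_1$. For the finitely many pairs with $n<n_1$ we have $\|v_n-v_{n'}\|\ge|b_n-b_{n'}|>0$. Thus \eqref{sep} holds for all $n\ge2$ once $\delta>0$ is small.

\emph{Step 3: the objective.} Fix a smooth function $\chi$ on $\mathbb R$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $t_k=\kappa\rho_k/3$ and
\[
F(x)=\frac\lambda2\|x\|^2-\frac1s\sum_{k\ge2}\rho_k\langle e_k,x-v_k\rangle\,\chi\Big(\frac{\|x-v_k\|^2}{t_k^2}\Big).
\]
By \eqref{sep}, the balls of radius $t_k$ about the points $v_k$ are at distance at least $t_2$ from each other and from $v_1=0$. So the sum is locally finite and $F$ is $C^\infty$. Moreover,
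\[
\nabla F(0)=0,\qquad s\nabla F(v_k)=\mu v_k-\rho_ke_k.
\]
The Hessian of $u\mapsto\langle e_k,u\rangle\chi(\|u\|^2)$ is bounded by a constant $C_\chi$ that depends only on $\chi$. By scaling, $\|\nabla^2F-\lambda I\|\le3C_\chi/(s\kappa)$. If $\kappa$ is chosen large enough in Step 2, then $aI\preceq\nabla^2F\preceq bI$.

By induction, SAG applied to $F$ reproduces the forced recurrence. The $e_n$ component of $x_{n+1}$ is $n\rho_n/(2n+4)$, so $\|x_{n+1}\|\ge\frac\delta4\,2^{n/D}$ for $n\ge2$. Finally, $x_0,\dots,x_n$ and all the queries and gradients used to compute them lie in the span of $e_1,\dots,e_n$. Restricting $F$ to this span proves the last assertion.
\end{proof}

\end{document}
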